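# The hardest juntas for statistics and linear algebra

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of learning a Boolean function of $k$ unknown variables out of $n$ from uniform random examples. The fastest known algorithms combine a search for Fourier coefficients with Gaussian elimination. We prove that they combine these tools optimally. Our model allows adaptive statistical queries, together with queries for all linear relations among polynomial features of the learner's choice, over any field. If $Q$ units of statistical work cost $Q^\alpha$ and a linear system in $N$ unknowns costs $N^\beta$, where $0<\alpha\le 1\le\beta$, then the complexity of learning $k$-juntas is $n^{(\frac{\alpha\beta}{\alpha+\beta}\pm o(1))k}$. This matches both the $n^{\frac{\omega}{\omega+1}k}$ algorithm of Mossel, O'Donnell and Servedio and the $n^{\frac{\omega}{4}k}$ algorithm of G. Valiant. The hard functions we construct also give a negative answer to a question of A. Kalai. They further determine asymptotically the trade-off between resiliency and algebraic immunity, a problem posed by Applebaum and Lovett.

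## 1 Introduction

### 1.1 Background and motivation

A learner is often shown far more attributes than it needs, and most of its effort goes into finding the few that matter. The junta problem of Blum [3] and Blum and Langley [6] isolates this difficulty. A *$k$-junta* is a Boolean function on $n$ bits which depends on at most $k$ of them. The task is to learn an unknown $k$-junta from uniform random labeled examples. Exhaustive search takes time about $n^k$.

Mossel, O'Donnell and Servedio [16] improved the exponent by means of a dichotomy, a form of which goes back to Siegenthaler [20]. For any $t$, a function of $k$ bits either has a nonzero Fourier coefficient of positive degree at most $t$, or is an $\mathbf F_2$-polynomial of degree at most $k-t$. In the first case a statistical search succeeds in time $n^t$. In the second case linear algebra succeeds in time $n^{\omega(k-t)}$, where $\omega$ is the exponent of matrix multiplication. Balancing the two gives $n^{\frac{\omega}{\omega+1}k}\le n^{.704k}$. G. Valiant [21] reduced the time for the statistical search to about $n^{\omega t/3}$. With the same dichotomy this gives $n^{\frac\omega4k}\le n^{.6k}$, which to our knowledge is still the best bound.

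There is much that these algorithms do not exploit. A function of high degree may have low degree once some variables are guessed and fixed. It may also satisfy an equation $a(x)f(x)=0$ in which $a$ has low degree, and linear algebra can find $a$. The standard candidate for a hard junta, the XOR of a parity and a majority [5], has both weaknesses. If the parity has $t$ variables, then the function has a nonzero Fourier coefficient of degree at most $t+1$, and it becomes a parity after about $(k-t)/2$ variables are fixed. It can therefore be learned in time about $n^{k/3}$.

It is natural to hope, as the authors of [16] did, that a better structure theory for Boolean functions would give a much faster algorithm. They recorded one concrete proposal, due to A. Kalai. If all Fourier coefficients of $f$ of degree less than $\frac23k$ vanish, can $f$ always be turned into a parity by fixing at most $\frac23k$ bits?

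### 1.2 Our results

We show that no structure theorem can improve the exponent of algorithms built from these two tools.

In our model the learner has unlimited computation and may interleave two kinds of query. A *statistical query* estimates an expectation to within $\tau$, and counts as $1/\tau^2$ units of statistical work. A *linear query* names $N$ features of a labeled example and returns every linear relation which they satisfy. The features may be arbitrary polynomials of degree up to a small power of $n$, over any field. The model thus includes guessing variables, searching for low-degree equations, and compressing many monomials into a few features.

Our main result (Theorem 19) is that for every $0<\delta\le\frac12$, a learner which does statistical work $Q$ and makes linear queries of sizes $N_1,N_2,\dots$ must have
$$Q\ge n^{(1-\delta-o(1))k}\qquad\text{or}\qquad \sum_j N_j^{1/\delta}\ge n^{(1-o(1))k}.$$
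Here $k\to\infty$, and $k$ and the degree of the features are $n^{o(1)}$. The bound is unconditional, and the algorithm of [16] matches it for every $\delta$. It follows that if the cost is $Q^\alpha+\sum_jN_j^\beta$ with $0<\alpha\le1\le\beta$, then the optimal exponent $\gamma k$ is given by
$$\frac1\gamma=\frac1\alpha+\frac1\beta .$$
The choice $(\alpha,\beta)=(1,\omega)$ gives the exponent of [16], and $(\omega/3,\omega)$ gives that of [21]. A faster algorithm must therefore speed up one of the two subroutines, or use the examples in a way that the model does not capture.

The main work is to construct the hard functions. The *algebraic immunity* of $f$ is the least degree of a nonzero $\mathbf F_2$-polynomial which vanishes on $f^{-1}(0)$ or on $f^{-1}(1)$. It is never more than the $\mathbf F_2$-degree of $f$. For every $0<\delta\le\frac12$ we construct a function on $k$ bits with the following two properties (Theorem 18 and Corollary 21):

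- all its Fourier coefficients of degree less than $(1-\delta)k$ vanish;
- every restriction which leaves $\ell$ variables free has algebraic immunity at least $\delta\ell-o(k)$.

The case $\delta=\frac13$ answers Kalai's question in the negative: each restriction he allows has degree at least $(\frac19-o(1))k$. We also show that the least number of variables of a $t$-resilient function with algebraic immunity $e$ is $\max(t+e,2e)+O(\sqrt{e\log e})$. Applebaum and Lovett [2] asked for this number in their study of Goldreich's pseudorandom generator, and gave predicates with about $t+2e$ variables.

Earlier lower bounds for juntas are of two kinds. Statistical query bounds [15, 4] are driven by parities, so they say nothing about algorithms which can solve linear equations. Cryptographic bounds, due to Applebaum, Barak and Wigderson [1] and recently Vardi [22], apply to all distribution-free learners. They are conditional, and they do not determine the constant in the exponent. The closest work in spirit is [2], which shows that resiliency and algebraic immunity govern several attacks on local generators, up to constant factors in the exponent.

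### 1.3 Organization

Section 2 defines the model and the property of a function which will make it hard to learn. Section 3 bounds what one query can reveal about such a function. In Section 4 we construct these functions and prove the main theorem. Section 5 treats the questions of Kalai and of Applebaum and Lovett.

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$, and $\log$ is to base 2. Unless stated otherwise, $x$ is uniformly distributed. The Fourier coefficients of $f:\{0,1\}^k\to\{0,1\}$ are $\hat f(T)=\mathrm E[(-1)^{f(x)+\sum_{i\in T}x_i}]$. As in [16], $f$ is *strongly balanced up to size $t$* if $\hat f(T)=0$ for all $|T|<t$. *Siegenthaler's inequality* [20] states that if $0\le t\le k$ and $\hat f(T)=0$ for all $1\le|T|\le t$, then $f$ has $\mathbf F_2$-degree at most $k-t$.

**Definition 1** *A learner with degree bound $D$ may ask the following queries about a target $f:\{0,1\}^n\to\{0,1\}$.*

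- *A* statistical query *consists of a function $\psi:\{0,1\}^n\times\{0,1\}\to[-1,1]$ and a tolerance $0<\tau\le1$. Any number within $\tau$ of $\mathrm E[\psi(x,f(x))]$ is a valid answer.*
- *A* linear query of size $N$ *consists of a field $\mathbf F$ and features $\phi_1,\dots,\phi_N:\{0,1\}^n\times\{0,1\}\to\mathbf F$, where each $\phi_j(\cdot,y)$ is a polynomial of degree at most $D$. The only valid answer is the space of all $c\in\mathbf F^N$ such that $\sum_jc_j\phi_j(x,f(x))=0$ for every $x$.*

*The learner may be adaptive and randomized. It* learns $k$-juntas *if, for every $k$-junta and every valid way of answering, with probability at least $\frac23$ it outputs a hypothesis with error at most $\frac14$.*

The answer to a linear query is what Gaussian elimination returns when given enough examples. A learner who wants to fix some variables can multiply its queries by the indicator of the corresponding subcube. Some degree bound is needed, since a feature of degree $n$ can simulate a membership query.

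**Definition 2** *The* statistical work *$Q$ of an execution is the sum of $1/\tau^2$ over its statistical queries. If its linear queries have sizes $N_1,N_2,\dots$, then its* $(\alpha,\beta)$-cost *is $Q^\alpha+\sum_jN_j^\beta$.*

Valiant's subroutine finds a nonzero Fourier coefficient among $n^t$ candidates in time about $(n^t)^{\omega/3}$. Setting $\alpha=\omega/3$ grants the same discount to all statistical queries, even adaptively chosen ones.

We record how the algorithm of [16] runs in this model.

**Proposition 3** *For every $0<\delta\le\frac12$, $k$-juntas can be learned exactly with degree bound $2k$, statistical work $2^{O(k)}n^{(1-\delta)k}$, and $2^{O(k)}$ linear queries of size $O(n^{\delta k+1})$.*

**Proof:** Let $t=\lfloor(1-\delta)k\rfloor$. The Fourier coefficients of a $k$-junta are multiples of $2^{1-k}$, so tolerance $2^{-k-1}$ determines them exactly. Query those of degrees $1,\dots,t$. If all vanish, the target has $\mathbf F_2$-degree at most $k-t$. One linear query then reveals it, with the label and the monomials of degree at most $k-t$ as features. Otherwise we have found a relevant variable, and we recurse on its two settings. There are fewer than $2^{k+1}$ subproblems. Restricting a query to the subcube of a subproblem costs a factor of at most $2^k$ in tolerance, or adds at most $k$ to the degree. □

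### 2.1 Weighted degree and annihilators

Our construction passes through larger alphabets, so we work on $\mathbf Z_s^r$ and identify $\mathbf Z_2$ with $\{0,1\}$. For $u\in\mathbf Z_s^r$, let $\operatorname{supp}(u)=\{i:u_i\ne0\}$ and define the *monomial*
$$x^u=\prod_{i\in\operatorname{supp}(u)}\mathbf 1[x_i=u_i].$$
For $s=2$ these are the usual multilinear monomials. Over any field, the monomials are a basis for the functions on $\mathbf Z_s^r$. The coefficient of $x^u$ in a function $a$ is
$$\sum_{T\subseteq\operatorname{supp}(u)}(-1)^{|\operatorname{supp}(u)|-|T|}\,a(u_T),\tag{1}$$
where $u_T$ agrees with $u$ on $T$ and is zero elsewhere. A function depends only on the coordinates in $T$ if and only if all its monomials have support in $T$.

**Definition 4** *For $w\in\mathbf R_{\ge0}^r$, write $w(T)=\sum_{i\in T}w_i$ and $|w|=w([r])$. The* $w$-degree *$\deg_w(a)$ is the largest value of $w(\operatorname{supp}(u))$ over the monomials $x^u$ of $a$, with $\deg_w(0)=-\infty$. Ordinary degree is the case $w=(1,\dots,1)$. For a map $g:\mathbf Z_s^r\to\mathbf Z_q$, we write $\deg_{\mathbf R}(g)$ for the largest degree over $\mathbf R$ of the indicator of a fiber $g^{-1}(b)$.*

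**Definition 5** *An* annihilator *of $g:\mathbf Z_s^r\to\mathbf Z_q$ is a nonzero function, with values in any field, which vanishes on some fiber of $g$. We write $\operatorname{imm}_w(g)$ for the least $w$-degree of an annihilator.*

*When $s=2$, a* parity class *is the set of all strings of even Hamming weight, or the set of all strings of odd Hamming weight. We write $\operatorname{imm}^*_w(g)$ for the least $w$-degree of a function, with values in any field, which for some parity class $E$ and some $b$ vanishes on $E\cap g^{-1}(b)$ but not on all of $E$.*

We always have $q\ge2$, so the indicator of a point shows that both quantities are at most $|w|$. The starred version lets us add a parity to $g$.

**Fact 6** *Let $g:\{0,1\}^\ell\to\{0,1\}$, let $k\ge\ell$, and let $f(x)=g(x_1,\dots,x_\ell)\oplus x_1\oplus\dots\oplus x_k$. Then $f$ is strongly balanced up to size $k-\deg_{\mathbf R}(g)$, and $\operatorname{imm}_w(f)\ge\operatorname{imm}^*_{(w_1,\dots,w_\ell)}(g)$ for every $w$.*

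**Proof:** Viewing $g$ as a function of $k$ bits, we have $\hat f(T)=\hat g([k]\setminus T)$. This gives the first claim. Given an annihilator of $f$, fix $x_{\ell+1},\dots,x_k$ so that it remains nonzero. This does not raise its weighted degree. The resulting function is nonzero somewhere on a parity class $E\subseteq\{0,1\}^\ell$. On $E$ the restricted $f$ equals $g$ or its negation, so the function vanishes on $E\cap g^{-1}(b)$ for some $b$. □

The following is the property we are after.

**Definition 7** *A function $f:\{0,1\}^k\to\{0,1\}$ is* $(\delta,\eta)$-hard *if it is strongly balanced up to size $(1-\delta)k$ and*
$$\operatorname{imm}_w(f)\ge\delta|w|-\eta k\qquad\text{for all }w\in[0,1]^k.$$

Informally, $w_i$ describes a learner who has narrowed the $i$th relevant variable down to $n^{w_i}$ candidates.

## 3 Lower bound tools

In this section we show that hard functions deserve the name. We first reduce the lower bound to a statement about single queries, and then treat the two kinds of query in turn.

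Throughout the section $f$ is a $(\delta,\eta)$-hard function on $k$ bits, known to the learner. Let $m=\lfloor n/k\rfloor\ge2$, and fix $k$ disjoint blocks of $m$ variables. A *placement* is a tuple $S=(S_1,\dots,S_k)$ in which $S_i$ belongs to the $i$th block. It defines the junta $f_S(x)=f(x_{S_1},\dots,x_{S_k})$. There are $m^k$ placements.

### 3.1 Bounding single queries is enough

The *null answer* to a query is the one that would be correct if the labels were independent random bits. For a statistical query it is $\mathrm E[\psi(x,y)]$, with $y$ uniform and independent of $x$. For a linear query it is the space of all $c$ such that $\sum_jc_j\phi_j(x,y)=0$ for every $x$ and $y$. A query *exposes* $S$ if its null answer is not valid for $f_S$.

**Proposition 8** *Suppose that every statistical query of tolerance $\tau$ exposes at most a fraction $A/\tau^2$ of the placements, and every linear query of size $N$ exposes at most a fraction $BN^{1/\delta}$. Then every learner for $k$-juntas has an execution in which*
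$$A(Q+16)+B\sum_jN_j^{1/\delta}\ge\tfrac12.\tag{2}$$

**Proof:** Suppose not. Make the learner stop and output a constant whenever its next query would cause (2) to hold. This does not change any execution with valid answers. Let $S$ be uniform, and let the oracle give the null answer whenever it is valid.

Fix the learner's coins and consider the run in which every answer is null. Its queries and its hypothesis $h$ do not depend on $S$. Append the statistical query $\psi(x,y)=(-1)^{h(x)+y}$ with tolerance $\frac14$. By a union bound, with probability more than $\frac12$ none of these queries exposes $S$. In that case the actual execution is the null run, and $h$ has correlation at most $\frac14$ with $f_S$. Its error is then at least $\frac38$. Averaging over the coins, the learner succeeds with probability less than $\frac12$, a contradiction. □

### 3.2 The bound for statistical queries

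This is the standard second moment argument [15, 4].

**Proposition 9** *A statistical query of tolerance $\tau$ exposes at most a fraction $m^{-(1-\delta)k}/\tau^2$ of the placements.*

**Proof:** Write $\psi(x,y)=\psi_0(x)+(-1)^y\psi_1(x)$, so that $|\psi_1|\le1$. Let $\hat\psi_1$ denote the Fourier transform of the real function $\psi_1$, and let $S_T=\{S_i:i\in T\}$. The true expectation differs from the null answer by $\sum_T\hat f(T)\hat\psi_1(S_T)$. By Cauchy–Schwarz and Parseval, the square of this difference is at most
$$\sum_{|T|\ge(1-\delta)k}\hat\psi_1(S_T)^2.$$
A given set of variables can equal $S_T$ for at most one $T$, and does so with probability at most $m^{-|T|}$ over $S$. So the sum has expectation at most $m^{-(1-\delta)k}$. Now apply Markov's inequality. □

### 3.3 The bound for linear queries

The features of a linear query may contain far more than $N$ monomials. However, their span has only $O(N)$ *leading* monomials. We will choose the monomial order according to the shape of the set of exposed placements. The counting resembles Friedgut and Kahn's bound on the number of copies of a hypergraph [11].

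Call a nonempty set $\mathcal T$ of placements *regular with branching $b_1,\dots,b_k$* if, for each $i$, every prefix of length $i-1$ occurring in $\mathcal T$ extends to exactly $b_i$ prefixes of length $i$ occurring in $\mathcal T$. In this case $|\mathcal T|=\prod_ib_i$.

**Fact 10** *Every nonempty set $\mathcal S$ of placements has a regular subset of size at least $|\mathcal S|/(1+\ln m)^k$.*

**Proof:** Let $c_b$ be the number of prefixes of length $k-1$ with at least $b$ extensions in $\mathcal S$. Then $\sum_{b=1}^mc_b=|\mathcal S|$. Since $\sum_{b=1}^m1/b\le1+\ln m$, some $b$ has $bc_b\ge|\mathcal S|/(1+\ln m)$. Keep these $c_b$ prefixes, with $b$ extensions each, and apply induction on $k$ to the set of prefixes kept. □

**Proposition 11** *The number of placements exposed by a linear query of size $N$ with degree bound $D$ is at most*
$$(1+\ln m)^k\,\bigl(2N(D+1)^km^{\eta k}\bigr)^{1/\delta}.$$

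**Proof:** Let $V$ be the span of the $2N$ polynomials $\phi_j(\cdot,0)$ and $\phi_j(\cdot,1)$. If $S$ is exposed, then some $c$ lies in the true answer but not in the null answer. So for some $b$ the polynomial $\sum_jc_j\phi_j(\cdot,b)$ is nonzero, and it vanishes on $f_S^{-1}(b)$. Thus $V$ contains an annihilator of $f_S$.

By Fact 10 it is enough to show that every regular set $\mathcal T$ of exposed placements satisfies
$$|\mathcal T|^\delta\le2N(D+1)^km^{\eta k}.\tag{3}$$
Write the branching of $\mathcal T$ as $b_i=m^{w_i}$. Then $w\in[0,1]^k$ and $|\mathcal T|=m^{|w|}$. Give weight $w_i$ to every variable in block $i$, and weight 0 to variables outside the blocks. Order the multilinear monomials $x_U=\prod_{j\in U}x_j$ by weight, breaking ties in a fixed way. By row reduction, the nonzero elements of $V$ have at most $2N$ different leading monomials. Each of these has $|U|\le D$.

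Take $S\in\mathcal T$ and a nonzero $a\in V$ which vanishes on $f_S^{-1}(b)$. Let $x_U$ be its leading monomial, and let $T=\{i:S_i\in U\}$. We claim that
$$w(T)\ge\delta|w|-\eta k.\tag{4}$$
To see this, write $a=\sum_Rx_R\,a_R(x_{S_1},\dots,x_{S_k})$, where $R$ ranges over sets of variables outside $S$. Substituting any point of $f^{-1}(b)$ for the variables of $S$ makes $a$ identically zero. Hence every $a_R$ vanishes on $f^{-1}(b)$. For $R=U\setminus S_T$ the polynomial $a_R$ is nonzero, so it is an annihilator of $f$. Its $w$-degree is exactly $w(T)$, because no monomial of $a$ is heavier than $x_U$. Hardness of $f$ now gives (4).

Let $S$ be uniform in $\mathcal T$. Given $S_1,\dots,S_{i-1}$, the entry $S_i$ is uniform on $b_i$ values. So for a fixed leading monomial $x_U$ and a fixed $T\subseteq[k]$,
$$\Pr[S_T\subseteq U]\le\prod_{i\in T}\frac D{b_i}=D^{|T|}m^{-w(T)}.$$
Every $S\in\mathcal T$ has $S_T\subseteq U$ for some leading monomial $x_U$ and some $T$ satisfying (4). Summing over these pairs gives $1\le2N(D+1)^km^{\eta k-\delta|w|}$, which is (3). □

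## 4 Hard juntas via random functions of low degree

By Fact 6, we need a function whose immunity is nearly as large as its real degree. A uniformly random Boolean function on $r$ bits has immunity about $r/2$ but real degree about $r$. We will show that conditioning it to have real degree slightly above $r/2$ leaves it random enough to keep its immunity. Over an alphabet of size $s$ the same holds with $1-1/s$ in place of $\frac12$. Composing such functions multiplies these ratios, which lets us approximate any $\delta\le\frac12$.

### 4.1 Functions of low degree are locally random

Fix $s,q\ge2$ and $d\ge1$. Let $\mathcal G_r$ be the set of all $g:\mathbf Z_s^r\to\mathbf Z_q$ with $\deg_{\mathbf R}(g)\le d$. The *top* of $g\in\mathcal G_r$ is the list of the degree-$d$ coefficients of all $q$ of its fiber indicators. The *slices* of $g$ in direction $i$ are the $s$ functions obtained by fixing $x_i$.

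**Fact 12** *For any direction $i$, a function belongs to $\mathcal G_r$ if and only if its slices in direction $i$ all belong to $\mathcal G_{r-1}$ and all have the same top.*

**Proof:** A real function $h$ with slices $h_0,\dots,h_{s-1}$ equals $h_0+\sum_{z\ne0}\mathbf 1[x_i=z](h_z-h_0)$. So it has degree at most $d$ exactly when $h_0$ has degree at most $d$ and every $h_z-h_0$ has degree less than $d$. Apply this to each fiber indicator. □

Thus the slices of a random member of $\mathcal G_r$ are independent and identically distributed, given their common top. We use this twice. The first use is a crude count. (For enumerations of Boolean functions of this kind in other ranges of degree, see [7, 18].)

**Proposition 13** *Let $M_r$ be the number of $u\in\mathbf Z_s^r$ with $|\operatorname{supp}(u)|>d$. Then $|\mathcal G_r|\ge q^{s^r}\,2^{-q(d+1)M_r}$.*

**Proof:** We use induction on $r$, the case $r=0$ being trivial. Let $K$ be the number of $u\in\mathbf Z_s^{r-1}$ with $|\operatorname{supp}(u)|=d$. Considering the last coordinate shows that $M_r=sM_{r-1}+(s-1)K$.

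By (1), a degree-$d$ coefficient of an indicator is an integer in $[-2^{d-1},2^{d-1}]$. So at most $2^{q(d+1)K}$ tops occur in $\mathcal G_{r-1}$. Let $n_\theta$ be the number of members of $\mathcal G_{r-1}$ with top $\theta$. By Fact 12 and convexity,
$$|\mathcal G_r|=\sum_\theta n_\theta^s\ \ge\ |\mathcal G_{r-1}|^s\,2^{-q(d+1)(s-1)K}.$$
The induction hypothesis now gives the claim. □

A count alone is not enough for us, since it does not control events which involve only a small part of the truth table. For these we use the chessboard estimate from statistical mechanics [12]. Its proof here follows that of the Gowers–Cauchy–Schwarz inequality [13].

**Proposition 14** *Let $g$ be uniform in $\mathcal G_r$. For every $B\subseteq\mathbf Z_s^r$ and $b\in\mathbf Z_q$,*
$$\Pr[B\cap g^{-1}(b)=\emptyset]\le\left(\frac{q-1}{|\mathcal G_r|^{1/s^r}}\right)^{|B|}.$$

**Proof:** A *pattern* $P$ assigns a set $P(x)\subseteq\mathbf Z_q$ to every point $x$. Let $Z(P)$ be the number of $g\in\mathcal G_r$ which *obey* $P$, meaning that $g(x)\in P(x)$ for all $x$. Fix a direction $i$. Let $P^{i\leftarrow z}$ be the pattern whose slices in direction $i$ all equal the $z$th slice of $P$. Let $n_{\theta,z}$ be the number of members of $\mathcal G_{r-1}$ which have top $\theta$ and obey that slice. By Fact 12 and Hölder's inequality,
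$$Z(P)=\sum_\theta\prod_{z\in\mathbf Z_s}n_{\theta,z}\le\prod_{z\in\mathbf Z_s}\Bigl(\sum_\theta n_{\theta,z}^s\Bigr)^{1/s}=\prod_{z\in\mathbf Z_s}Z(P^{i\leftarrow z})^{1/s}.$$
Applying this in directions $1,\dots,r$ in turn gives $Z(P)\le\prod_xZ(P_x)^{1/s^r}$, where $P_x$ is the constant pattern with value $P(x)$.

Now let $P(x)=\mathbf Z_q\setminus\{b\}$ for $x\in B$, and $P(x)=\mathbf Z_q$ otherwise. Then $Z(P_x)\le(q-1)^{s^r}$ for $x\in B$, and $Z(P_x)=|\mathcal G_r|$ for $x\notin B$. Dividing by $|\mathcal G_r|$ completes the proof. □

### 4.2 Immunity can match real degree

We would like to apply Proposition 14 to the support of every function of low weighted degree, over every field. So we need to know that there are few minimal supports.

Let $\Delta$ be a family of subsets of $[r]$ which is closed under taking subsets. Let $W_{\mathbf F}$ be the span over $\mathbf F$ of the monomials with support in $\Delta$. This is also the span of all functions which depend only on the coordinates in a member of $\Delta$, so it is invariant under translations. Let $E$ be a coset of a subgroup $\Gamma$ of $\mathbf Z_s^r$. Call $B\subseteq E$ *critical* if, for some field $\mathbf F$, it is minimal among the nonempty sets $\{x\in E:a(x)\ne0\}$ with $a\in W_{\mathbf F}$.

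The next proof describes a support by a few of its points, as in bounds on the weight distribution of Reed–Muller codes [14]. It handles all fields together by counting prime divisors of minors, as in [17].

**Proposition 15** *Let $L=s^r\ge4$, and suppose that at most $\mu|E|$ monomials have support in $\Delta$. Then every critical set has size at least $1/\mu$, and there are at most $L^{8\mu j}$ critical sets of size $j$.*

**Proof:** Associate with each $x\in E$ the 0/1 vector of the values of these monomials at $x$. The rank of the vectors of a set $X\subseteq E$ depends only on the characteristic $\chi$ of the field. Call it $\operatorname{rk}_\chi(X)$. By linear duality, $B$ is critical in characteristic $\chi$ exactly when $E\setminus B$ is a maximal subset of $E$ of rank $\operatorname{rk}_\chi(E)-1$.

We always have $\operatorname{rk}_\chi(X)\le\operatorname{rk}_0(X)$. Call a prime *exceptional for $X$* if the inequality is strict. All such primes divide one nonzero minor, whose absolute value is at most $L^L$. So at most $L\log L$ primes are exceptional for $X$.

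A basis of $E$ in characteristic 0 remains a basis in every characteristic which is not exceptional for it. Choose one such basis, and one further basis for each of its exceptional primes. Let $\mathcal I$ consist of all translates of these bases by $\Gamma$. Then $|\mathcal I|\le L(1+L\log L)\le L^3$. Translates of a basis are bases, because $W_{\mathbf F}$ is translation invariant.

Let $B$ be critical in characteristic $\chi$, with $|B|=j$. A basis has at most $\mu|E|$ points, so a random translate of it meets $B$ in at most $\mu j$ points on average. Hence some $I\in\mathcal I$ is a basis in characteristic $\chi$ and has $i:=|I\cap B|\le\mu j$. We have $i\ge1$, since $E\setminus B$ does not have full rank. Thus $j\ge1/\mu$.

Extend $I\setminus B$ by $i-1$ points to a basis $J$ of $E\setminus B$. The sets $I$ and $J$ differ in $2i-1\le2\mu j$ points, so there are at most $L^{3+2\mu j}$ possibilities for $J$. Finally,
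$$B=\{x\in E:\operatorname{rk}_\chi(J\cup\{x\})>\operatorname{rk}_\chi(J)\}.$$
Given $J$, this set is the same for all $\chi$ which are exceptional neither for $J$ nor for any $J\cup\{x\}$. So each $J$ yields at most $1+(L+1)L\log L\le L^3$ sets $B$. The total is at most $L^{6+2\mu j}\le L^{8\mu j}$. □

**Theorem 16** *Fix $s,q\ge2$. Let $p=1-1/s$ and $\lambda=\sqrt{2r\ln r}$. For all sufficiently large $r$ there is a function $g:\mathbf Z_s^r\to\mathbf Z_q$ such that $\deg_{\mathbf R}(g)\le pr+\lambda$ and*
$$\operatorname{imm}_w(g)\ge p|w|-\lambda\max_iw_i\qquad\text{for all }w\in\mathbf R_{\ge0}^r.$$
*When $s=2$, the same bound also holds for $\operatorname{imm}^*_w(g)$.*

**Proof:** Let $d=\lfloor pr+\lambda\rfloor$, which is less than $r$ for large $r$. Choose $g$ uniformly from $\mathcal G_r$.

For uniform $u\in\mathbf Z_s^r$, each coordinate lies in $\operatorname{supp}(u)$ independently with probability $p$. Hoeffding's inequality gives $M_r/s^r\le e^{-2\lambda^2/r}=r^{-4}$. By Proposition 13, $|\mathcal G_r|^{1/s^r}\ge q\,2^{-q/r^3}$, which is at least $q-\frac12$ for large $r$. Proposition 14 then gives
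$$\Pr[B\cap g^{-1}(b)=\emptyset]\le e^{-|B|/(2q)}\qquad\text{for all }B\text{ and }b.\tag{5}$$

Fix $w$, and let $\Delta=\{T:w(T)<p|w|-\lambda\max_iw_i\}$. By Hoeffding's inequality again, at most $r^{-4}s^r$ monomials have support in $\Delta$. Let $E$ be either $\mathbf Z_s^r$ or, when $s=2$, a parity class. Proposition 15 applies with $\mu=2r^{-4}$. Thus all critical sets have size at least $r^4/2$, and for large $r$ the number of size $j$ is at most $s^{16j/r^3}\le e^{j/(4q)}$. By (5), the probability that some fiber of $g$ misses some critical set is at most
$$q\sum_{j\ge r^4/2}e^{-j/(4q)}=e^{-\Omega(r^4)}.$$

Each family $\Delta$ is defined by a linear threshold function. Such a function is determined by its $r+1$ Fourier coefficients of degree at most 1 [8], so only $2^{O(r^2)}$ families arise as $w$ varies. There are at most three choices of $E$. Hence there is a $g\in\mathcal G_r$ such that, for all $w$ and $E$, every fiber meets every critical set.

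Now suppose that $\deg_w(a)<p|w|-\lambda\max_iw_i$ and that $a$ does not vanish on all of $E$. Then $\{x\in E:a(x)\ne0\}$ contains a critical set. It therefore meets every fiber of $g$, as required. □

### 4.3 Composition and the main theorem

The next proof takes a tensor product of dual witnesses, a familiar device in lower bounds for composed functions (see e.g. [19]).

**Proposition 17** *Let $G:\{0,1\}^\ell\to\mathbf Z_q$ and $\Phi:\mathbf Z_q^r\to\mathbf Z_q$. Define $g$ on $r$ blocks of $\ell$ bits by $g(x^{(1)},\dots,x^{(r)})=\Phi(G(x^{(1)}),\dots,G(x^{(r)}))$. Then $\deg_{\mathbf R}(g)\le\deg_{\mathbf R}(\Phi)\deg_{\mathbf R}(G)$. Moreover, for all weights $w=(w^{(1)},\dots,w^{(r)})$,*
$$\operatorname{imm}^*_w(g)\ge\operatorname{imm}_v(\Phi),\qquad\text{where }v_i=\operatorname{imm}^*_{w^{(i)}}(G).$$

**Proof:** For the first claim, substitute the fiber indicators of $G$ into the monomial expansion of each fiber indicator of $\Phi$.

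For the second, let $E$ be a parity class. Suppose that $a$ vanishes on $E\cap g^{-1}(b)$, and that $a(y)\ne0$ for some $y\in E$. Let $E_i$ be the parity class of the block $y^{(i)}$, so that $E_1\times\dots\times E_r\subseteq E$.

Fix $i$ and $z\in\mathbf Z_q$. By the definition of $v_i$, every function on block $i$ which has $w^{(i)}$-degree less than $v_i$ and vanishes on $E_i\cap G^{-1}(z)$ also vanishes at $y^{(i)}$. By linear duality, some linear combination $\Lambda_{i,z}$ of evaluations at points of $E_i\cap G^{-1}(z)$ agrees with evaluation at $y^{(i)}$ on all functions of $w^{(i)}$-degree less than $v_i$. When $z=G(y^{(i)})$, we take $\Lambda_{i,z}$ to be evaluation at $y^{(i)}$ itself. Define
$$a'(z_1,\dots,z_r)=(\Lambda_{1,z_1}\otimes\dots\otimes\Lambda_{r,z_r})(a).$$
If $\Phi(z_1,\dots,z_r)=b$, then the right side uses only points of $E\cap g^{-1}(b)$, so it is zero. At $(G(y^{(1)}),\dots,G(y^{(r)}))$ it equals $a(y)\ne0$. Thus $a'$ is an annihilator of $\Phi$.

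It remains to bound the degree of $a'$. A monomial of $a$ is a product $\prod_ia_i(x^{(i)})$ of monomials on the blocks. It contributes a multiple of $\prod_i\Lambda_{i,z_i}(a_i)$ to $a'$. The $i$th factor does not depend on $z_i$ unless $\deg_{w^{(i)}}(a_i)\ge v_i$. So the contribution depends only on a set $T$ of coordinates with $v(T)\le\sum_i\deg_{w^{(i)}}(a_i)\le\deg_w(a)$. Hence $\operatorname{imm}_v(\Phi)\le\deg_v(a')\le\deg_w(a)$. □

**Theorem 18** *For every $0<\delta\le\frac12$ and $\eta>0$, and all sufficiently large $k$, there is a $(\delta,\eta)$-hard function on $k$ bits.*

**Proof:** Fix an integer $q\ge\max(2,1/\eta)$. Let $p=1-1/q$ and $\delta_j=p^j/2$. Let $h$ be the least index with $\delta_h<\delta$. Consecutive terms differ by at most $1/(2q)$, so $\delta-\eta/2\le\delta_h<\delta$. The numbers $q$ and $h$ do not depend on $k$.

Let $r=\lfloor k^{1/(h+1)}\rfloor$, and let $\lambda=\sqrt{2r\ln r}$ as before. Take $G_0:\{0,1\}^r\to\mathbf Z_q$ and $\Phi:\mathbf Z_q^r\to\mathbf Z_q$ from Theorem 16. For $j\ge1$, let $G_j$ be the composition of $\Phi$ with $r$ copies of $G_{j-1}$. This is a function of $r^{j+1}$ bits. We claim that
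$$\operatorname{imm}^*_w(G_j)\ge\delta_j|w|-(j+1)\lambda r^j\qquad\text{for all }w\in[0,1]^{r^{j+1}}.\tag{6}$$
For $j=0$ this is Theorem 16. For $j\ge1$, the numbers $v_i$ of Proposition 17 are at most $r^j$. By Theorem 16 and induction,
$$\operatorname{imm}^*_w(G_j)\ \ge\ p\sum_{i=1}^rv_i-\lambda r^j\ \ge\ p\,\delta_{j-1}|w|-r\cdot j\lambda r^{j-1}-\lambda r^j,$$
which is (6).

Let $\ell=r^{h+1}$. As $k\to\infty$ we have $k-\ell=o(k)$ and $\lambda r^h=o(k)$. Let $g:\{0,1\}^\ell\to\{0,1\}$ be the indicator of $G_h^{-1}(0)$. For large $k$,
$$\deg_{\mathbf R}(g)\le(r/2+\lambda)(pr+\lambda)^h=(\delta_h+o(1))k\le\delta k.$$
Each fiber of $g$ contains a fiber of $G_h$, so $\operatorname{imm}^*_w(g)\ge\operatorname{imm}^*_w(G_h)$ for every $w$. Form $f$ from $g$ as in Fact 6. Then $f$ is strongly balanced up to size $(1-\delta)k$. For large $k$ and all $w\in[0,1]^k$,
$$\operatorname{imm}_w(f)\ge\delta_h\bigl(|w|-(k-\ell)\bigr)-(h+1)\lambda r^h\ge\delta|w|-\eta k.\qquad□$$

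The constants in Theorem 18 cannot be improved. By Siegenthaler's inequality, a function which is strongly balanced up to size $(1-\delta)k$ has an annihilator of degree at most $\delta k+1$. And $\delta$ cannot exceed $\frac12$, since every function on $k$ bits has an annihilator of degree at most $\lceil k/2\rceil$ [9].

The lower bound now follows.

**Theorem 19** *For every $0<\delta\le\frac12$ and $0<\epsilon<1$ there are $\eta>0$ and $k_0$ such that the following holds whenever $k_0\le k\le n^\eta$. Every learner for $k$-juntas with degree bound $D\le n^\eta$ has an execution in which*
$$Q\ge n^{(1-\delta-\epsilon)k}\qquad\text{or}\qquad\sum_jN_j^{1/\delta}\ge n^{(1-\epsilon)k}.$$

**Proof:** Let $\eta=\epsilon\delta/7$, and let $f$ be a $(\delta,\eta)$-hard function from Theorem 18. Since $2\le k\le n^\eta$, we have $m\ge n/(2k)\ge n^{1-2\eta}$ and $D+1\le n^{2\eta}$. If $k_0$ is large then so is $n$, and we also have $1+\ln m\le n^\eta$.

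By Proposition 11, the fraction of placements exposed by a linear query of size $N$ is at most
$$n^{-(1-2\eta)k}\cdot n^{\eta k}\cdot\bigl(Nn^{4\eta k}\bigr)^{1/\delta}\le N^{1/\delta}\,n^{-(1-6\eta/\delta)k}.$$
Together with Proposition 9, this shows that Proposition 8 applies with
$$A=n^{-(1-\delta-2\eta)k},\qquad B=n^{-(1-6\epsilon/7)k}.$$
If an execution satisfies neither inequality of the theorem, then the left side of (2) is at most $n^{-(\epsilon-2\eta)k}+16A+n^{-\epsilon k/7}$. This is less than $\frac12$ when $k_0$ is large. So the execution given by Proposition 8 satisfies one of the two inequalities. □

**Corollary 20** *Let $0<\alpha\le1\le\beta$ and $\gamma=\frac{\alpha\beta}{\alpha+\beta}$. Then $k$-juntas can be learned with degree bound $2k$ and $(\alpha,\beta)$-cost $n^{\gamma k}\cdot\mathrm{poly}(2^k,n)$. Conversely, for every $0<\epsilon<1$ there are $\eta>0$ and $k_0$ such that, for $k_0\le k\le n^\eta$, every learner with degree bound at most $n^\eta$ has an execution of $(\alpha,\beta)$-cost at least $n^{(\gamma-\epsilon)k}$.*

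**Proof:** Let $\delta=\frac\alpha{\alpha+\beta}\le\frac12$, so that $\alpha(1-\delta)=\beta\delta=\gamma\le1$. The upper bound is Proposition 3. For the lower bound, apply Theorem 19. In its first case $Q^\alpha\ge n^{(\gamma-\epsilon)k}$. In its second case,
$$\sum_jN_j^\beta=\sum_j\bigl(N_j^{1/\delta}\bigr)^\gamma\ge\Bigl(\sum_jN_j^{1/\delta}\Bigr)^\gamma\ge n^{(\gamma-\epsilon)k}.\qquad□$$

## 5 Two questions about Boolean functions

The construction also settles two questions which make no reference to a learning model. Write $\mathrm{AI}(f)$ for the algebraic immunity of $f$. It is at least $\operatorname{imm}_{(1,\dots,1)}(f)$. It is at most the $\mathbf F_2$-degree of $f$, because $f$ or $1+f$ is an annihilator.

### 5.1 Kalai's question

**Corollary 21** *Let $0<\delta\le\frac12$ and $\eta>0$. For all large $k$ there is a function on $k$ bits which is strongly balanced up to size $(1-\delta)k$, and for which every restriction with $\ell$ free variables has algebraic immunity at least $\delta\ell-\eta k$.*

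**Proof:** Let $f$ be $(\delta,\eta)$-hard, and let $a$ be an annihilator of a restriction $f|_\rho$. Multiplying $a$ by the indicator of the subcube $\rho$ gives an annihilator of $f$. Let $w$ be 1 on the free variables and 0 on the fixed ones. The product has $w$-degree $\deg(a)$, so $\deg(a)\ge\delta\ell-\eta k$. □

Take $\delta=\frac13$ and $\eta=\frac1{90}$. The resulting function is strongly balanced up to size $\frac23k$. Yet every restriction fixing at most $\frac23k$ bits has $\mathbf F_2$-degree at least $k/10$, and so is not a parity. Hence the answer to Kalai's question is no. It remains no if the two occurrences of $\frac23$ are replaced by any constants less than 1.

### 5.2 Resiliency versus algebraic immunity

A function is *$t$-resilient* if it is strongly balanced up to size $t+1$. Let $\kappa(t,e)$ be the least number of variables of a $t$-resilient function with algebraic immunity at least $e$. The XOR–majority predicates of [2] give $\kappa(t,e)\le t+2e+O(1)$. Dupin, Méaux and Rossi [10] conjectured that functions meeting both Siegenthaler's bound and the bound $\mathrm{AI}(f)\le\lceil k/2\rceil$ exist for large $k$, and showed that such functions would yield the whole trade-off. We obtain that trade-off unconditionally, up to a lower-order term.

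**Corollary 22** *For all $t\ge0$ and $e\ge2$,*
$$\max(t+e,\,2e-1)\ \le\ \kappa(t,e)\ \le\ \max(t+e,\,2e)+O(\sqrt{e\log e}).$$

**Proof:** The lower bound follows from Siegenthaler's inequality and from $\mathrm{AI}(f)\le\lceil k/2\rceil$. For the upper bound, choose $r=2e+O(\sqrt{e\log e})$ large enough that Theorem 16 applies with $s=q=2$ and that $r/2-\lambda\ge e$. Apply Fact 6 to the resulting $g$, with $k=r+\max(t+1-e,0)$. The function obtained has algebraic immunity at least $e$. It is strongly balanced up to size $k-(r/2+\lambda)\ge t+1$. □

## 6 Conclusion

Statistical search and linear algebra are already combined in the best possible way by the algorithms of [16] and [21]. Our lower bound holds in a query model, and does not rule out faster algorithms of other kinds. The main problem it leaves is to find a third use for random examples which is effective on the functions of Theorem 18.

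**Question:** *Can $k$-juntas be learned from uniform random examples in time $n^{ck}\cdot\mathrm{poly}(2^k,n)$ for some constant $c<\frac12$?*

Corollary 20, with $(\alpha,\beta)=(\frac23,2)$, shows that the present subroutines cannot achieve this even if $\omega=2$.

Our hard functions come from the probabilistic method. Explicit examples with small circuits would be useful as predicates for local pseudorandom generators. It would also be interesting to reduce the error term in Corollary 22 to a constant, and to find the optimal exponent in our model for juntas over larger alphabets, where Fact 6 has no evident analogue.
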